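# How far reflections and parallels can raise the order of an iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chun turned every second-order iteration function for a scalar equation into a third-order one by means of one point reflection and one parallel to the tangent. We determine asymptotically what these two operations can achieve when they are repeated. Consider fixed constructions with $s$ parallels to the same tangent and any number of reflections. Let $R(s)$ be the highest order that such a construction guarantees at simple zeros of $C^\infty$ functions, for every second-order starting function. We prove that $R(s)\le 2s+2$ and that $R(s)/s\to2$, whereas repeated chord steps give order $s+2$. The upper bound comes from a parity obstruction. The matching construction is asymptotic and is not proposed for practical computation.

*Keywords:* Newton's method; Geometric construction; Frozen derivative; Maximal order; Integral dependence

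## 1. Introduction

Let $\alpha$ be a simple zero of a smooth real function $f$, and let $x$ approximate $\alpha$. The parallel through $(y,f(y))$ to the tangent at $(x,f(x))$ meets the axis at

$$T(y)=y-\frac{f(y)}{f'(x)}. \tag{1}$$

Thus $T(x)$ is Newton's iterate. Chun [1] showed that $T(2x-\phi(x))$ has order three whenever $\phi$ has order two. The case $\phi(x)=T(x)$ is the method of Kou, Li and Wang [2]. The construction needs only two operations: reflecting one point of the axis in another, and drawing a parallel.

Parallels alone give the chord iteration of Traub [3] and Shamanskii [4], which has order $n+1$ with $n$ values of $f$ and one of $f'$. Arroyo, Cordero and Torregrosa [5] gave a scheme with constant coefficients that has order five on scalar equations with $n=3$. Appending chord steps gives order $n+2$, the highest we have found in the literature for constant coefficients and a single derivative. That scheme divides a segment by five, which reflections cannot do. If arbitrary arithmetic on the function values is allowed, the methods of Kung and Traub [6] reach order $2^n$, and this is optimal; see Colbrook [7].

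In this paper we allow only Chun's two operations. In particular, segments may not be divided, even into halves. We show that the order can nevertheless be raised to $(2-o(1))n$, and that the constant $2$ is best possible.

The source of this constant is visible in the expansion

$$T'(\alpha)=-2c_2(x-\alpha)-3c_3(x-\alpha)^2-\cdots,\qquad c_j=T^{(j)}(\alpha)/j!.$$

The first term has an even coefficient and the second an odd one. A reflection $q\mapsto 2p-q$ changes nothing modulo $2$, so the effect of the second term cannot be removed. Most of the paper shows that the effect of the first can be removed almost entirely.

The tools we borrow are finite differences, the residual-squaring step of Schulz [8], and elementary integral dependence over a Rees ring [9].

## 2. Main result

A *construction* is a finite list of points beginning with $x$ and $\phi(x)$. Each later point is either a reflection $2p-q$ or the foot $T(p)$ of a parallel, where $p,q$ are earlier points. The instructions do not depend on $f$, $x$ or $\phi$. The last point is denoted by $\psi(x)$.

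A construction has order at least $k$ if $\psi(x)-\alpha=O(|x-\alpha|^k)$ for every $C^\infty$ function $f$ with a simple zero $\alpha$ and every $\phi$ with $\phi(x)-\alpha=O(|x-\alpha|^2)$. Let $R(s)$ be the highest order of a construction with at most $s$ parallels. Each parallel costs one value of $f$.

**Theorem 2.1.**

(a) *For every $s\ge1$ we have $R(s)\le 2s+2$. This bound holds already for $f(y)=y+\pi y^2+y^3$ and $\alpha=0$, with $\phi$ fixed to be any one of*

$$x-u,\qquad x-\frac{u}{1+u},\qquad x-\frac{u}{1+u^2},\qquad u=\frac{f(x)}{f'(x)},$$

*the three functions used in the examples of* [1].

(b) *We have $\lim_{s\to\infty}R(s)/s=2$. Order $(2-o(1))s$ is attained by constructions that do not use $\phi$.*

**Proof of (a).** For this $f$ and these $\phi$, every constructed point is a convergent power series in $x\mathbb Z[\pi][[x]]$. Since $\pi$ is transcendental, $\mathbb Z[\pi]/(2)$ is the polynomial ring $\mathbb F_2[\pi]$. Modulo $2$,

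$$2p-q\equiv q,\qquad T(y)\equiv \frac{y\,(x^2+\pi y+y^2)}{1+x^2}.$$

By induction, $\psi(x)$ is congruent to $T^j(x)$ or to $T^j(\phi(x))$ for some $0\le j\le s$. Here $T^j$ is the $j$-fold composition of $T$, with $x$ held fixed.

Modulo $2$, the series $T(x)$ and $\phi(x)$ begin with $\pi x^2$ or $(\pi+1)x^2$. Suppose that a series $y$ over $\mathbb F_2[\pi]$ begins in degree $k\ge2$, and let $b$ be its coefficient of $x^2$. Then $x^2+\pi y+y^2$ begins with $(1+\pi b)x^2\neq0$, so $T(y)$ begins in degree exactly $k+2$.

Hence some coefficient of $\psi(x)$ of degree at most $2s+2$ is nonzero modulo $2$. It is therefore a nonzero real number. □

We now prepare the proof of (b). Constructions commute with translations, so we take $\alpha=0$. All quantities below are functions of $f$ and $x$. An estimate $O(x^k)$ is meant for each fixed $f$ as $x\to0$.

The derivatives of $T$ of each fixed order are uniformly bounded near $0$. Write

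$$T(y)=\delta y+c_2y^2+c_3y^3+c_4y^4+O(y^5),$$

where $\delta$ and the bounded coefficients $c_j$ depend on $x$. Since $T'(x)=0$,

$$\begin{aligned}
\delta&=-2c_2x-3c_3x^2-4c_4x^3+O(x^4),\\
\varepsilon:=T(x)&=-c_2x^2-2c_3x^3-3c_4x^4+O(x^5),\\
\chi:=T(2x)&=2c_3x^3+8c_4x^4+O(x^5),\\
T(-x)&=3c_2x^2+2c_3x^3+5c_4x^4+O(x^5).
\end{aligned}\tag{2}$$

For the time being we treat the root as an available point; it will be replaced by an approximation at the end. Let $\mathcal P$ be the smallest set that contains $0$ and $x$ and is closed under reflections and $T$. Let $\Lambda$ be the additive group generated by $\mathcal P$. All elements of $\Lambda$ are $O(x)$. The identity

$$y+2(p-q)=2p-(2q-y) \tag{3}$$

shows that $\mathcal P+2\Lambda\subset\mathcal P$. In particular, $\mathcal P$ contains $2\Lambda$ and all integer multiples of its own elements.

After $m$ chord steps from a point $z$, the remaining error is approximately $\delta^m(1-\delta)^{-1}(z-T(z))$. We shall be able to subtract this error by reflections once we have an approximation

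$$\frac{\delta^m}{1-\delta}\approx\sum_i a_iT'(y_i),\qquad y_i\in\mathcal P,\quad a_i\in4\mathbb Z,$$

with few terms. We find one such formula with powers of two as denominators and another with odd denominators, and then combine them.

**Lemma 2.2.** *If $m\ge2$ is a power of two, there are $y\in\mathcal P$ and an integer $e\ge0$ such that*

$$2^{-e}\bigl(T'(y)-T'(0)\bigr)=\frac{\delta^m}{1-\delta}+O(x^{2m}).$$

**Proof.** Let $\Lambda'=\mathbb Z[\frac12]\Lambda$. We construct $W_m\in\Lambda'$ and $\kappa_m\in\mathbb Z[\frac12]$ such that

$$\delta^m-2c_2W_m=O(x^{2m}),\qquad W_m=\kappa_mc_2^{m-1}x^m+O(x^{m+1}). \tag{4}$$

By (2) we may take $W_2=\chi-2\varepsilon$. Given $W_m$, put $V=2\delta^mW_m-2c_2W_m^2$. Then

$$\delta^{2m}-2c_2V=(\delta^m-2c_2W_m)^2,$$

and $V$ satisfies both conditions in (4) with $2m$ in place of $m$. It suffices to show that $V$ agrees with an element of $\Lambda'$ up to $O(x^{4m})$.

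Choose $j\ge0$ with $w=2^jW_m\in2\Lambda$. Then

$$\begin{aligned}
T(w)+T(-w)&=2c_2w^2+O(x^{4m}),\\
T^m(w)-T^m(-w)&=2\delta^mw+2g_mw^3+O(x^{4m}),
\end{aligned}$$

where $g_m$ is the cubic Taylor coefficient of $T^m$. The left sides belong to $\Lambda$, so only $g_mw^3$ remains to be treated.

If $q_i$ is the quadratic Taylor coefficient of $T^i$, then

$$q_{i+1}=\delta q_i+c_2\delta^{2i},\qquad g_{i+1}=\delta g_i+2c_2\delta^iq_i+c_3\delta^{3i}.$$

These recurrences give $q_i=O(x^{i-1})$ and, for $m\ge2$,

$$g_m=\delta^{m-1}(c_3+2c_2^2)+O(x^m).$$

Up to $O(x^{4m})$, the quantity $g_mw^3$ is therefore a $\mathbb Z[\frac12]$-linear combination of

$$c_2^{4m-4}c_3x^{4m-1}\qquad\text{and}\qquad c_2^{4m-2}x^{4m-1}.$$

Apart from signs and powers of two, these are the leading terms of $T^{4m-4}(\chi)$ and $T^{4m-3}(\varepsilon)$. This completes the induction.

Finally, with $w=2^jW_m\in2\Lambda$ as above, take $y=2\sum_{i=0}^{m-1}T^i(w)$. We have $T^i(w)=\delta^iw+O(x^{2m})$ and $T'(y)-T'(0)=2c_2y+O(x^{2m})$. The assertion follows from (4), with $e=j+1$. □

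For the second formula we must keep track of every factor $2$. Let $\mathbb Z_{(2)}$ be the ring of rationals with odd denominator, and let $\nu(b)$ be the exponent of $2$ in a rational number $b$. Let $\mathcal A$ be the $\mathbb Z_{(2)}$-algebra generated by

$$\delta,\qquad 2T'(y),\qquad 2T'(y)\,T'(T(y)+2\lambda)\qquad(y\in\mathcal P,\ \lambda\in\Lambda).$$

Its elements are $O(1)$. The next lemma shows that multiplication by any of them, whatever its degree, can be simulated at the cost of few factors $2$.

**Lemma 2.3.** *Let $A\in\mathcal A$ and $v\in\Lambda$, and let $K\ge1$ be an integer. There are $w\in2\Lambda$ and a positive integer $b$ with $\nu(b)\le2+\log_2K$ such that $bAv=w+O(x^K)$.*

**Proof.** Multiplying by an odd integer, we may assume that $A$ is a polynomial in the generators with integer coefficients. Consider the following functions of $t$:

$$T^j(2t),\qquad T(y+2t)-T(y),\qquad T(T(y+2t)+2\lambda)-T(T(y)+2\lambda).$$

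Each maps $\Lambda$ into $\Lambda$ and vanishes at $t=0$. Their derivatives at $0$ are $2\delta^j$ and the generators of the second and third kinds.

For each monomial of $A$, compose one function of the first kind with functions of the other two kinds, and then take the integer combination of the results. This gives a function $G$ that maps $\Lambda$ into $\Lambda$, has bounded derivatives near $0$, and satisfies $G'(0)=2A$.

Put $g(\theta)=G(\theta v)$, and let $\Delta$ be the forward difference with unit step. Newton's differentiation formula is exact for polynomials of degree at most $K$, so Taylor's theorem gives

$$2Av=g'(0)=\sum_{j=1}^K\frac{(-1)^{j-1}}{j}\,\Delta^jg(0)+O(x^K).$$

Each $\Delta^jg(0)$ belongs to $\Lambda$. Multiply by $2\operatorname{lcm}(1,\dots,K)$, and note that $\nu(\operatorname{lcm}(1,\dots,K))\le\log_2K$. □

For $v\in\mathcal P$ define

$$P(v)=2T'(v)-2\delta=4c_2v+6c_3v^2+O(v^3).$$

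This is an element of $\mathcal A$. Put $P_1=P(\varepsilon)$, $P_2=P(\chi)$ and $P_3=P(T(\chi))$. The three arguments are $O(x^2)$, $O(x^3)$ and $O(x^4)$, respectively.

**Lemma 2.4.** *There are $E,E'\in\mathcal A$, with $E=O(x^6)$ and $E'=O(x^8)$, such that*

$$\delta^4+(2P_1-P_2)\delta^2+(E-P_2)\delta+P_1^2-P_1P_2+P_3+E'=0. \tag{5}$$

**Proof.** We first find $E\in\mathcal A$ with $E=6c_3\chi^2+O(x^7)$. By (2),

$$\zeta:=2\delta^2-P(\chi)+P(\varepsilon)-P(-\varepsilon)=(18c_3^2-24c_2c_4)x^4+O(x^5).$$

Let $H(y)=T'(y)+T'(y+2x)$. Then $H(0)=6c_3x^2+O(x^3)$, and $H'(y)=4c_2+O(x)$ for $y=O(x)$. Both $\zeta$ and $2H(0)$ belong to $\mathcal A$.

The points $p=T(-x)+2\chi$ and $q=-3\varepsilon$ belong to $\mathcal P$ and are $O(x^2)$. By (2), $p-q=12c_4x^4+O(x^5)$. Consider the elements

$$C_1=2T'(p)-2T'(q),\qquad C_2=2T'(p)H(T(p))-2T'(q)H(T(q))$$

of $\mathcal A$. We have $C_1=48c_2c_4x^4+O(x^5)$. Also $T(p)=O(x^3)$, $T'(q)=\delta+O(x^2)$ and $T(p)-T(q)=(\delta+O(x^2))(p-q)$. Hence

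$$\begin{aligned}
C_2&=C_1H(T(p))+2T'(q)\bigl[H(T(p))-H(T(q))\bigr]\\
&=288c_2c_3c_4x^6+2\delta^2C_1+O(x^7).
\end{aligned}$$

It follows that

$$E:=\tfrac19\bigl(2H(0)\zeta+C_2-2\delta^2C_1\bigr)=24c_3^3x^6+O(x^7)=6c_3\chi^2+O(x^7),$$

and $E\in\mathcal A$.

Next,

$$P_3=4c_2\delta\chi+4c_2^2\chi^2+O(x^8),\qquad \delta P_2=4c_2\delta\chi+6\delta c_3\chi^2+O(x^8).$$

Since $\frac14P_2^2=4c_2^2\chi^2+O(x^9)$, we obtain

$$\tfrac14P_2^2=P_3-\delta P_2+\delta E+O(x^8). \tag{6}$$

By (2), $\delta^2+P_1-\frac12P_2=O(x^4)$. Square this estimate and substitute (6). The result says that the terms of (5) other than $E'$ add up to $O(x^8)$. Their sum belongs to $\mathcal A$, and we define $E'$ to be its negative. □

**Lemma 2.5.** *Let $0<\eta<1$. For every sufficiently large power of two $m$, there are at most $\eta m$ points $y_i\in\mathcal P$ and coefficients $a_i\in4\mathbb Z_{(2)}$ such that*

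$$\sum_i a_iT'(y_i)=\frac{\delta^m}{1-\delta}+O\bigl(|x|^{(2-\eta)m}\bigr).$$

**Proof.** *Step 1: two quadratic relations.* For $v\in\mathcal P$ put

$$\begin{aligned}
Q(v)&=P(v)+P(-v)=12c_3v^2+O(v^4),\\
v^*&=2T(v)+2T(-v)=4c_2v^2+O(v^4),\\
S(v)&=4T'(T(v))-4T'(-T(-v)).
\end{aligned}$$

Then $Q(v)\in\mathcal A$, $v^*\in\mathcal P$ and $S(v)\in2\mathcal A$. Up to $O(v^4)$, Taylor expansion gives

$$\begin{aligned}
P(v)^2&=16c_2^2v^2+48c_2c_3v^3, & P(v)Q(v)&=48c_2c_3v^3,\\
S(v)&=16c_2^2v^2+48\delta c_2c_3v^3, & P(v^*)&=16c_2^2v^2.
\end{aligned}$$

Consequently

$$P(v)^2-(1-\delta)Q(v)P(v)=S(v)+O(v^4), \tag{7}$$

$$P(v)^2-Q(v)P(v)=P(v^*)+O(v^4). \tag{8}$$

In both relations the remainder belongs to $\mathcal A$, because all the other terms do.

*Step 2: integral dependence.* Let $\tau$ be an indeterminate. Let $\mathcal R$ be the ring of finite sums $\sum_{j\in\mathbb Z}A_j\tau^j$ with $A_j\in\mathcal A$ and $A_j=O(x^j)$. It contains $\tau^{-1}$.

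For an ideal $I$ of $\mathcal A$, call $Y\in\mathcal A[\tau,\tau^{-1}]$ *integral modulo $I$* if $F(Y)\in I[\tau,\tau^{-1}]$ for some monic polynomial $F$ over $\mathcal R$. We use two standard facts [9, Chapter 2]: the integral elements form a ring containing $\mathcal R$, and a root of a monic polynomial with integral coefficients is integral.

Multiplying (5) by $\tau^8$ shows that $\delta\tau^2$ is integral modulo $I$ whenever

$$P_1\tau^4,\qquad P_2\tau^6,\qquad P_3\tau^8 \tag{9}$$

are integral modulo $I$. We apply this to two ideals.

First, if $v\in\mathcal P$ is $O(x^k)$, then (7), multiplied by $\tau^{4k}$, shows that $P(v)\tau^{2k}$ is integral modulo $2\mathcal A$. This covers the three elements (9). Hence there is a monic polynomial $F_1$ over $\mathcal R$, of some degree $r\ge1$ independent of $\eta$, such that

$$F_1(\delta\tau^2)\in2\mathcal A[\tau,\tau^{-1}].$$

Second, fix $l$ with $2^l\ge12r/\eta$. Let $v_1,v_2,v_3$ be obtained from $\varepsilon,\chi,T(\chi)$ by $l$ applications of $v\mapsto v^*$. Then $v_i=O(x^{2^{l+1}})$. Let $J$ be the ideal generated by $P(v_1),P(v_2),P(v_3)$.

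For $v=O(x^k)$, relation (8) shows that $P(v)\tau^{2k}$ is integral modulo $J$ whenever $P(v^*)\tau^{4k}$ is. Descending $l$ times from the generators of $J$, we find that the elements (9) are integral modulo $J$. Hence there is a monic polynomial $F_2$ over $\mathcal R$, of some degree $r'$, such that

$$F_2(\delta\tau^2)\in J[\tau,\tau^{-1}].$$

*Step 3: high powers of $\delta$.* For a large power of two $m$, put

$$N=m/2^l,\qquad \sigma=2N+\log_2m+5,\qquad D=\sigma r+r'.$$

If $m$ is large enough, then $D\le4rN\le\eta m/3$.

Divide $Y^{m/2}$ by the monic polynomial $F_1^\sigma F_2$, which has degree $D$. The remainder is $\sum_{j<D}\rho_jY^j$ with $\rho_j\in\mathcal R$. Substitute $Y=\delta\tau^2$ and compare coefficients of $\tau^m$. The coefficient of $\tau^{m-2j}$ in $\rho_j$ is $O(x^{m-2j})$, and $\delta^j=O(x^j)$. We therefore obtain

$$\delta^{m/2}=B+Z,\qquad B\in2^\sigma J,\qquad Z\in\mathcal A,\qquad Z=O(x^{m-D}).$$

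Thus $\delta^m=B(\delta^{m/2}+Z)+Z^2$, where $\delta^{m/2}+Z=O(x^{m/2})$. Multiplication by $1+\delta+\dots+\delta^{m-1}$ yields

$$\frac{\delta^m}{1-\delta}=2^\sigma\sum_{i=1}^3A_iP(v_i)+O(x^{2m-2D}), \tag{10}$$

with $A_i\in\mathcal A$ and $A_i=O(x^{m/2})$.

*Step 4: reduction to few values of $T'$.* Let $\beta_0,\dots,\beta_{N-1}$ be the weights of the interpolatory quadrature rule for $[0,1]$ with nodes $0,1,\dots,N-1$. They are integer combinations of the numbers $\int_0^1\binom{\theta}{j}\,d\theta$ with $j<N$. The denominators of these numbers divide $j!\,(j+1)!$, so $\nu(\beta_j)\ge-2N$. Since $v_i^N=O(x^{2m})$,

$$P(v_i)=2v_i\int_0^1T''(\theta v_i)\,d\theta=2v_i\sum_{j<N}\beta_jT''(jv_i)+O(x^{2m}).$$

Lemma 2.3 gives $b_iA_iv_i=w_i+O(x^{2m})$, with $w_i\in2\Lambda$ and $\nu(b_i)\le3+\log_2m$. In particular, $w_i=O(x^{m/2})$. For $y=jv_i$ we therefore have

$$\begin{aligned}
6T''(y)w_i={}&-11T'(y)+18T'(y+w_i)\\
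&-9T'(y+2w_i)+2T'(y+3w_i)+O(x^{2m}).
\end{aligned}$$

All four arguments on the right belong to $\mathcal P$.

Substitution in (10) gives a formula with at most $12N\le\eta m$ values of $T'$. Each coefficient is an integer multiple of some $2^\sigma\beta_j/(3b_i)$, and

$$\nu\Bigl(\frac{2^\sigma\beta_j}{3b_i}\Bigr)\ge\sigma-2N-3-\log_2m=2.$$

Since $2D\le\eta m$, the error has the required order. □

**Proof of Theorem 2.1(b).** Fix $\eta\in(0,1)$ and a large power of two $m$. Let $M_1$ be the left side of the formula in Lemma 2.2, and $M_2$ the left side of the formula in Lemma 2.5. Choose an odd integer $d$ such that $dM_2$ has coefficients in $4\mathbb Z$, and integers $a,b$ with $2^{e+2}a+db=1$. Then $M=2^{e+2}aM_1+dbM_2$ has the form

$$M=4\sum_{i=1}^kn_iT'(y_i)=\frac{\delta^m}{1-\delta}+O\bigl(|x|^{(2-\eta)m}\bigr), \tag{11}$$

with $n_i\in\mathbb Z$, $y_i\in\mathcal P$ and $k\le\eta m+2$.

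We now remove the use of the root. Each $y_i$ is obtained from $0$ and $x$ by finitely many reflections and parallels. Replace $0$ in these instructions by the constructed point $z_0=T^{2m}(x)=O(x^{2m+1})$. Both operations are Lipschitz, so each $y_i$ changes by $O(x^{2m+1})$ and (11) remains true. Constructing $z_0$, these new $y_i$ and all the $T(y_i)$ takes a finite number $s_0$ of parallels, depending only on $\eta$ and $m$.

Starting from $z_0$, define

$$z_{j+1}=T^m(z_j)-2\sum_{i=1}^kn_i\Bigl[T\bigl(y_i+2(z_j-T(z_j))\bigr)-T(y_i)\Bigr].$$

By (3), this step uses only reflections and $m+k$ new parallels. Since $z_j-T(z_j)=(1-\delta)z_j+O(z_j^2)$, Taylor's theorem and (11) give

$$z_{j+1}=\bigl[\delta^m-(1-\delta)M\bigr]z_j+O(z_j^2)=O\bigl(|x|^{(2-\eta)m}|z_j|\bigr).$$

The last estimate uses $z_j=O(x^{2m})$, which holds by induction.

Thus $z_j$ has order at least $j(2-\eta)m$ and uses $s_0+j(m+k)$ parallels. As $R$ is nondecreasing,

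$$\liminf_{s\to\infty}\frac{R(s)}s\ge\frac{2-\eta}{1+\eta+2/m}.$$

Let $m\to\infty$ and then $\eta\to0$. Together with (a), this proves (b). □

## 3. Examples

We keep the normalization $\alpha=0$. The first example places the result of [1] within the present class. The second shows that reflections can improve on the chord iteration with only a few evaluations.

**Example 3.1.** A construction with one parallel has the form

$$\psi(x)=ax+b\phi(x)+cT\bigl(jx+(1-j)\phi(x)\bigr),\qquad a+b+c=1,$$

with integers $a,b,c,j$. Take $\phi(x)=\beta x^2$ with arbitrary $\beta$. Order three requires $a=0$ and

$$b\beta+c\,(j^2-2j)c_2=O(x)$$

for all $f$ and $\beta$. Hence $b=0$, $c=1$ and $j\in\{0,2\}$.

These are the chord correction $T(\phi(x))$ and Chun's correction $T(2x-\phi(x))$. Their leading errors are $-2c_2\beta x^3$ and $(2c_3-2c_2\beta)x^3$. So $R(1)=3$, and exactly these two iteration functions attain it.

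**Example 3.2.** Let $y_j=T^j(x)$ for $1\le j\le4$, and put

$$\begin{aligned}
y_5&=T\bigl(y_4+2(y_2-y_3)\bigr)-2(y_3-y_4),\\
y_6&=T(y_5),\\
y_7&=T\bigl(y_6+2(y_3-y_5)\bigr)-2(y_4-y_6).
\end{aligned}$$

By (3) this is a construction, and it uses seven values of $f$. If $v=O(x^k)$ and $u,w=O(x^{k+1})$ with $k\ge1$, then

$$T\bigl(u+2(v-w)\bigr)-2\bigl(T(v)-T(w)\bigr)=\delta u+2c_2v^2+O(x^{2k+1}).$$

The leading terms of $y_2,y_3,y_4$ are $2c_2^2x^3$, $-4c_2^3x^4$ and $8c_2^4x^5$. Hence

$$\begin{aligned}
y_5&=(-16+8)c_2^5x^6+O(x^7),\\
y_6&=16c_2^6x^7+O(x^8),\\
y_7&=(-32+32)c_2^7x^8+O(x^9).
\end{aligned}$$

The order is at least nine, whereas the chord iteration with seven values of $f$ has order eight.

## 4. Conclusion

For smooth scalar equations with a simple zero, the two operations in Chun's construction can gain asymptotically two orders per function value, and no more. The upper bound is witnessed by a single cubic polynomial.

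We have not estimated the preliminary cost $s_0$, the error constants or the convergence radii of the matching constructions, and we make no claim about their numerical performance. The size of the difference $2s+2-R(s)$, shown here to be nonnegative and $o(s)$, remains open.
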